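# Reliability and Rate of Multicast Trees with Network Coding

Claude

*Autonomous unpublished manuscript*

*Abstract*—Coding subgraphs built from multicast trees can be fixed in advance and support end-to-end rate control. We ask how much of the reliability and rate of a network such trees retain, when links have unit capacity and the multicast capacity is k. For acyclic networks we construct a random multicast tree whose path to any given destination avoids any given k−1 links with probability 2^{−O(k² log k)}, independently of the size and depth of the network. Hence 2^{O(k² log k)} log n trees protect all destinations against all failures of k−1 of the n links. Exponential dependence on k is necessary. Rate behaves differently. If only trees with disjoint downstream destinations are coded together, the worst-case rate is exactly 2 for every k ≥ 2. With unrestricted coding among the trees, the rate can still be as low as (1+o(1)) log₂ k, and the loss can be polynomial in n.

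*Index Terms*—Network coding, Multicast, Coding subgraph, Link failure, Independent trees.

## I. INTRODUCTION

Network coding lets a source multicast at the smallest of its minimum cuts to the destinations [2]. The coding subgraph attaining this rate depends on the available capacities, which are often unknown. Chen, Ho, Low, Chiang and Doyle [1] therefore proposed giving each session a fixed set of overlapping multicast trees. Rate control divides the traffic among the trees, and coding lets trees with disjoint downstream destinations share a link. They noted that this may cost rate, and left the choice of the subgraph open.

In this paper, we study what the best choice of trees can guarantee. Suppose each destination has k link-disjoint paths from the source. These paths provide reliability, since any k−1 links may become unavailable, and they provide rate k. For k = 2, two trees retain both properties [4], [5]. For k ≥ 3, k trees need not do so [6], [8]. The difficulty is that a relay has only one parent in a tree, while different destinations may need it to have different parents.

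Our main result is that, in acyclic networks, few trees retain the reliability. We give a random tree whose path to a destination avoids any prescribed k−1 links with probability at least

$$\gamma_k=\tfrac12\,(2k-2)^{-2k(k-1)}.$$

This bound does not depend on the number of destinations, the number of links or the path lengths. For fixed k, it gives O(log n) trees that handle all destinations and all failure patterns at once. We also show that no bound above k2^{1−k} is possible.

We then show that no number of trees retains the rate, even in acyclic networks. Under the coding rule of [1], there are networks of depth three and capacity k in which the rate is at most 2+ε. Under unrestricted coding among trees, there are networks of size exponential in k with rate (1+o(1)) log₂ k. There are also networks of size polynomial in k with rate O(k^{55/56}).

The reliability theorem is proved only for acyclic networks. This and two quantitative gaps are discussed in Section VII.

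## II. RELATED WORK

If *every* node has k link-disjoint paths from the source, Edmonds' theorem gives k link-disjoint spanning trees [3]. Our problem arises when relays are less well connected than destinations. One then asks for *independent* trees, whose paths to each destination are disjoint. Two such trees exist whenever k ≥ 2 [4], [5]. For node-disjoint paths, Huck disproved the general statement for k ≥ 3 [6], and proved it for acyclic graphs in which every node is k-connected to the source [7]. With relays it fails already in quasi-bipartite graphs [8].

Grandoni and Laekhanukit [9] use two independent trees to design 2-connected directed networks, and identify this as the only step of their method that does not extend to k ≥ 3. Their work suggests the relaxation studied here: allow more than k trees, and require only that some tree avoid any given k−1 links. One can meet this requirement with k trees per destination. Depth-dependent bounds follow from unfolding a shallow network [10] or sampling links at random [13]. We know of no earlier bound for k ≥ 3 that is polylogarithmic in n on all acyclic networks.

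Baswana, Choudhary and Roditty [11] use minimum cuts closest to the source to construct sparse subgraphs that preserve reachability under failures. Our barriers are such cuts, and marking them at random follows the sampling of important separators by Marx and Razgon [12]. The additional issue here is that all destinations must share one choice of parents, along arbitrarily long paths. We resolve it by indexing the random marks by position in a topological order.

The gap between coding and *uncoded* tree packing is an integrality gap for Steiner trees [15]. That does not bound coded trees, which may share links. Our examples for unrestricted coding use a branching gadget whose side branches are blocked, a device also found in [11], [14].

## III. MODELS AND PROBLEM FORMULATIONS

### A. Network Model

A network is a directed multigraph with n unit-capacity links, a source s, and a set D of destinations. Every node is reachable from s. Let λ(v) be the maximum number of link-disjoint paths from s to v. The *multicast capacity* is the minimum of λ(d) over d ∈ D. The *depth* is the largest number of links in a path. A *multicast tree* is a tree directed away from s that contains D.

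The rest of this subsection assumes that the network is acyclic. The *predecessors* Pred(l) of a link l are the links entering its tail. Fix a total order ≺ on links in which every link is later than its predecessors. We write max S for the latest link of a set S.

A *source path* is a path starting at s. A link set Y *covers* a link l if every source path ending in l meets Y. It covers a set if it covers each of its members.

Let ρ(X) be the maximum number of link-disjoint source paths ending in distinct links of X. This is the rank function of a matroid, namely a gammoid [16]. By Menger's theorem, ρ(X) is the minimum size of a set covering X. Write cl for the closure of this matroid, and call a closed set a *flat*. If Y covers l, then l ∈ cl(Y), since any set covering Y also covers l.

The *boundary* B(C) of a flat C consists of the links of C that leave s or have a predecessor outside C.

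**Lemma 1:** For every flat C, the set B(C) has ρ(C) links and covers exactly the links of C. Every subset of B(C) is the boundary of its own closure.

*Proof:* Let Y be a minimum set covering C. It covers C ∪ Y, so ρ(C ∪ Y) = ρ(C) and Y ⊆ C. Take l ∈ C∖Y. Then l does not leave s, and Y covers every predecessor of l. These predecessors lie in C, so l ∉ B(C). Thus B(C) ⊆ Y.

The first link of C on any source path belongs to B(C). Hence B(C) covers C, and so B(C) = Y. It covers nothing outside C because C is closed.

Finally, let S ⊆ B(C). Since cl(S) ⊆ C, we have S ⊆ B(cl(S)). The latter set has ρ(S) ≤ |S| links, so equality holds. ∎

### B. Trees under Link Failures

A tree *survives* (v, W) if its path from s to v avoids the link set W. We seek a distribution over trees that survives every pair with |W| < min{k, λ(v)} with probability bounded below in terms of k alone. The distribution must be chosen without knowing v or W.

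### C. Rates of Coded Trees

Consider any finite family of multicast trees, with tree r carrying rate x_r. Let D_r(l) be the set of destinations whose path in tree r uses l.

Call a set Q of trees *compatible at l* if the sets D_r(l), r ∈ Q, are pairwise disjoint. The rule of [1] allows such trees to be coded together on l. We also allow time sharing among compatible sets. Thus each link l needs weights z_Q ≥ 0 on its compatible sets with

$$\sum_Q z_Q\le 1,\qquad \sum_{Q\ni r}z_Q\ge x_r\quad\text{whenever }D_r(l)\ne\emptyset. \tag{1}$$

Let R₁ be the largest total rate Σx_r attainable under (1), over all families of trees. When all trees are compatible, (1) is the constraint max_r x_r ≤ 1 of [1], with the maximum over the trees using l.

Under unrestricted coding, we require only that the information flow to each destination fit in each link:

$$\sum_{r:\,d\in D_r(l)}x_r\le 1\qquad\text{for all }d,l. \tag{2}$$

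Let R₂ be the corresponding optimum. In a network of multicast capacity k, we have R₁ ≤ R₂ ≤ k.

The following known result gives R₁ ≥ 2 whenever k ≥ 2.

**Theorem 2** ([5]; see [9, Theorem 5]): If λ(d) ≥ 2 for all d ∈ D, there are two multicast trees whose paths to each destination are link-disjoint.

## IV. RANDOMIZED TREE CONSTRUCTION FOR ACYCLIC NETWORKS

### A. Algorithm

Fix k ≥ 2, and put t = k−1 and p = 1/(16t⁴). A *barrier* is the boundary of a flat of rank at most t. By Lemma 1, subsets of barriers are barriers, and a barrier S covers exactly cl(S). We will repeatedly use the following consequence of the definition:

$$l\in \mathrm{cl}(S)\setminus S\ \Longrightarrow\ l\text{ does not leave }s,\text{ and }\mathrm{Pred}(l)\subseteq \mathrm{cl}(S). \tag{3}$$

For a link a, let 𝒮(a) be the family of inclusion-minimal barriers covering a. If g ∈ S ∈ 𝒮(a), minimality gives a source path ending in a that meets S only in g. In particular, g ⪯ a.

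*Marking:* For each pair of links g ⪯ f, toss an independent coin ξ(f,g), which is *on* with probability p. A nonempty barrier S is *marked* if ξ(max S, g) is on for every g ∈ S.

*Key assignment:* Each link a receives the key

$$\kappa(a)=\min\{\max S:\ S\in\mathcal S(a)\text{ is marked}\}. \tag{4}$$

If there is no such S, the key is ∞, which is later than every link.

*Parent selection:* Each node other than s selects the incoming link with the latest key. Ties are broken by a fixed order on links.

Since the network is acyclic, the selected links form a spanning tree rooted at s.

A marked barrier acts as a guess at the failed links. A node usually faces conflicting guesses, and it gives priority to avoiding those closest to the source.

### B. Reliability Analysis

**Theorem 3:** In any acyclic network, let v be a node and W a set of links with |W| < min{k, λ(v)}. The random tree survives (v, W) with probability at least

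$$\gamma_k=\tfrac12(2t)^{-2t(t+1)}.$$

Fix v and W, and put C = cl(W) and F = B(C). Then |F| ≤ t. Since F covers W, it suffices for the tree path to avoid F.

We first show that few coins can cause trouble at any one link. For a link set X and a link x, define the *frontier* Z_x(X) as follows. Start with X. As long as the set contains a link that is later than x, is outside F, and does not leave s, replace that link by its predecessors.

The frontier covers X. Also, Z_y(X) = Z_y(Z_x(X)) for y ⪯ x. Hence

$$X\subseteq \mathrm{cl}(Z_x(X))\subseteq \mathrm{cl}(Z_y(X))\qquad (y\preceq x). \tag{19a}$$

If S is a barrier whose links later than x all belong to F, no link of S is ever replaced. For such S, (3) gives

$$X\subseteq\mathrm{cl}(S)\ \Longrightarrow\ Z_x(X)\subseteq\mathrm{cl}(S). \tag{19b}$$

Call a link g ∉ F *critical for X* if

- g ∈ Z_g(X),
- g ∈ B(cl(Z_g(X))), and
- ρ(Z_g(X)) ≤ t.

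**Lemma 4:**

(a) At most 2t links are critical for any given X.

(b) Let a ∉ C and S ∈ 𝒮(a). Then S∖F is nonempty, and its latest link is critical for {a} or for Pred(f) for some f ∈ F.

*Proof:* (a) Suppose g is critical and does not leave s. Then g has a predecessor outside cl(Z_g(X)). For every y ≺ g, the link g is replaced in forming Z_y(X), so cl(Z_y(X)) contains that predecessor. By (19a), the ranks ρ(Z_g(X)) are distinct for distinct critical links of this kind. They lie between 1 and t, so there are at most t such links.

A link leaving s is never replaced. All critical links leaving s therefore belong to the frontier of the earliest one. That frontier has rank at most t, and links leaving s are independent. So there are at most t of these as well.

(b) If S ⊆ F, then a ∈ C, a contradiction. Let g be the latest link of S∖F, and take a source path ending in a that meets S only in g. Applying (3) backward from a shows that all links of this path from g onward lie in cl(S).

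If no link of F follows g on the path, put X = {a}. Otherwise, let f be the first such link and put X = Pred(f). In this case f ∈ cl(S)∖S. In both cases, therefore, X ⊆ cl(S).

Replacing links backward along the path shows that g ∈ Z_g(X). All links of S later than g belong to F, so (19b) gives Z_g(X) ⊆ cl(S). This frontier has rank at most t. Finally, g is a boundary link of cl(S), so it is also a boundary link of the smaller flat cl(Z_g(X)). ∎

*Proof of Theorem 3:* Let E be the event that all coins ξ(f,g) with f, g ∈ F are on. Then

$$\Pr(E)\ge p^{t(t+1)/2}=(2t)^{-2t(t+1)}.$$

On E, every nonempty subset of F is a marked barrier. We show that, conditional on E, the tree path avoids F with probability at least 1/2.

*An auxiliary walk.* For e ∈ F, define κ_e as in (4), but using only barriers with max S ≻ e. Thus κ_e depends only on coins whose first index is later than e. Moreover, κ_e(a) ≻ e and κ(a) ⪯ κ_e(a) for every a.

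We construct a backward walk a₀, a₁, …, where a₀ is a dummy link leaving v and later than all actual links. Given a_j, stop if its tail is s or if no link of F is earlier than a_j. Otherwise, let e be the latest link of F earlier than a_j. Among the predecessors of a_j outside C, choose a_{j+1} with the latest value of κ_e, using the algorithm's rule for ties. We say that this choice belongs to *phase e*.

A predecessor outside C always exists. At the first step, the links entering v have rank λ(v) > ρ(C). At a later step, if all predecessors of a_j were in C, then a_j would be in C.

There are at most t phases, and they occur in decreasing order of e. Consequently, the walk through the end of phase e depends only on coins whose first index is later than e.

Call phase e *bad* if some link a chosen in it has a marked barrier S ∈ 𝒮(a) with max S ⪯ e.

*Each phase is rarely bad.* Condition on E and on all coins whose first index is later than e. This fixes the links chosen in phase e. For such a link a, write

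$$\mathcal S_e(a)=\{S\in\mathcal S(a):\max S\preceq e\}.$$

For a barrier S with max S ⪯ e, (19a) and (19b) give

$$a\in\mathrm{cl}(S)\iff Z_e(\{a\})\subseteq\mathrm{cl}(S).$$

The same equivalence holds for every subset of S. Hence 𝒮_e(a) is determined by the flat cl(Z_e({a})). It is empty if that flat has rank above t.

Every link a chosen in the phase, except possibly the last, is later than e and outside F. The next chosen link a′ is a predecessor of a, so Z_e({a′}) ⊆ Z_e({a}). The flats therefore form a decreasing chain along the phase, and at most t distinct ones have rank at most t. Choose one representative link for each of these. However long the phase is, every barrier that could make it bad belongs to 𝒮_e(a) for a representative a.

Let S be such a barrier and let g be the latest link of S∖F. By Lemma 4, g is critical for one of at most 2t sets: the singletons of the representatives and the sets Pred(f), f ∈ F. This leaves at most 4t² possibilities for g. The link max S is either g or a member of F.

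Thus a bad phase requires one of at most 4t²(t+1) ≤ 8t³ specified coins to be on. Each has first index no later than e and second index outside F, so the conditioning does not affect it. The phase is bad with probability at most 8t³p.

Summing over phases, the conditional probability of any bad phase is at most 8t⁴p = 1/2.

*If no phase is bad, the tree follows the walk.* Consider a choice a = a_{j+1} in phase e. Since the phase is not bad, κ(a) = κ_e(a) ≻ e. Let b be another predecessor of a_j.

If b ∉ C, then κ(b) ⪯ κ_e(b) ⪯ κ_e(a) = κ(a). If equality holds throughout, the rule for ties favors a.

If b ∈ C, take a minimal subset S of F covering b. Then S ∈ 𝒮(b), and S is marked on E. Its links belong to F and are earlier than a_j, so they are no later than e. Hence κ(b) ⪯ e ≺ κ(a).

The algorithm therefore selects a. The whole walk lies in the tree and avoids C. When it stops, either it has reached s or all remaining links of the tree path are earlier than every link of F. So the tree path avoids F. ∎

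**Corollary 5:** Every acyclic network of multicast capacity at least k has a family of

$$N=\left\lceil 8\gamma_k^{-1}\bigl(k\ln(n+1)+1\bigr)\right\rceil=2^{O(k^2\log k)}\log n$$

multicast trees, repetitions allowed, with the following property. For every destination d and every set W of fewer than k links, at least γ_kN/2 of the trees survive (d, W).

*Proof:* Sample N trees independently. By the Chernoff bound, a given pair violates the conclusion with probability at most exp(−γ_kN/8). There are at most (n+1)^k pairs, so some pair violates it with probability at most 1/e. ∎

### C. Implementation

The family 𝒮(a) can be listed by the usual branching procedure for important separators. Maintain a kept set A, initially empty, and a frontier Z, initially {a}. Let g be the latest link in Z.

If g does not leave s and Pred(g) ⊆ cl(A ∪ Z), replace g by its predecessors. Otherwise, branch between moving g to A and, if g does not leave s, replacing it. Abandon a run when |A| or ρ(A ∪ Z) exceeds t. Output A when Z is empty.

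Each branching step increases |A| or ρ(A ∪ Z), so there are 2^{O(t)} runs. For S ∈ 𝒮(a), consider the run that keeps precisely the links of S it encounters. By (3), it maintains A ∪ Z ⊆ cl(S), so no link of S is ever forced to be replaced. It outputs a subset of S covering a, which must be S.

Ranks, closures and the minimality of the outputs can be checked by maximum flow. A tree can therefore be sampled in time 2^{O(k)} poly(n).

## V. RATE LIMITS OF CODED TREES

In this section we extend every tree to a spanning tree by giving each omitted node an arbitrary parent. All our constructions are acyclic, so this is possible and leaves the paths to destinations unchanged.

### A. Coding with Disjoint Downstream Destinations

**Theorem 6:** For every k ≥ 2, the infimum of R₁ over networks of multicast capacity k is 2. It is approached by acyclic networks of depth three.

*Proof:* Theorem 2 gives the lower bound.

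For the upper bound, take m relays, each fed by one link from s. For every pair {a,b} of relays, add a gate fed by a and b. For every relay b and every set A of k other relays, add a destination fed by the k gates {a,b}, a ∈ A. The paths through the relays of A show that the capacity is k.

For tree r, let I_r(b) be the set of relays a for which gate {a,b} has parent b. Then

$$\sum_b|I_r(b)|=m(m-1)/2.$$

If A ⊆ I_r(b), the destination (b,A) uses link (s,b) in tree r. So any two trees compatible at (s,b) satisfy |I_r(b) ∩ I_{r′}(b)| < k.

Fix 0 < η < 1/2, and put j = ⌈2/η⌉ and K = kj(j−1)/2. Take m > max{K, k/η}. Call r *large at b* if |I_r(b)| ≥ ηm. Such a tree uses (s,b) for some destination.

A compatible set contains fewer than j large trees, since j of their sets I_r(b) would have a union of size at least 2m−K > m. By inclusion–exclusion, the sizes |I_r(b)| of its large trees sum to at most m+K. With R = Σx_r, constraint (1) now gives

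$$\sum_r x_r|I_r(b)|\le m+K+\eta mR.$$

Summing over b and dividing by m² yields

$$R\left(\frac{m-1}{2m}-\eta\right)\le 1+\frac Km.$$

Let m → ∞ and then η → 0. ∎

### B. Unrestricted Coding

We use one observation for the remaining upper bounds. Suppose that for every distribution over trees there is a pair (d, W), with |W| ≤ w, that is survived with probability at most η < 1. Then

$$R_2\le \frac{w}{1-\eta}. \tag{5}$$

Indeed, choose tree r with probability x_r/R₂. By (2), each link of W lies on the path to d with probability at most 1/R₂.

**Theorem 7:** For integers k, Δ ≥ 2 and h ≥ 1, there is an acyclic network of capacity k and depth 2h+2 with the following property. Every random multicast tree survives some pair (d, W), with |W| ≤ h(Δ−1), with probability at most kΔ^{−h}.

*Proof:* For 0 ≤ i ≤ h, create a link for each word of length Δ^i over an alphabet of size k. The links of length-one words leave s. All other endpoints are new and distinct. Divide each longer word into Δ consecutive blocks of equal length. For each block, add a link from the head of the block's link to the tail of the word's link.

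A destination is a word of length Δ^h with one position left blank. It is fed by the heads of the links of its k completions. Following the blocks that contain the blank position gives k link-disjoint paths, because the completions differ in those blocks at every level.

For destination d, let W(d) consist of the links of the Δ−1 sibling blocks at each of these h steps. These blocks do not contain the blank, so W(d) is the same for all completions.

Fix a tree. Following its parents from a word u of length Δ^h selects a position π(u). The path to d avoids W(d) only if some completion u has π(u) equal to the blank position.

Choose d uniformly. For each fixed symbol, the completion by that symbol is independent of the blank position. So this event has probability at most kΔ^{−h}. Averaging over the random tree gives the required d. ∎

**Corollary 8:** There are acyclic networks of capacity k with each of the following properties.

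(a) No random tree survives every pair with |W| < k with probability greater than k2^{1−k}. In particular, 2^{k−1}/k trees are needed to survive all such pairs.

(b) R₂ ≤ log₂ k + log₂ log₂ k + O(1).

(c) The depth is 2h+2 and R₂ ≤ 2h(2k)^{1/h}, for any prescribed h ≥ 1.

*Proof:* Apply Theorem 7. For (a), take Δ = 2 and h = k−1. For (b), assume k ≥ 4, take Δ = 2 and h = ⌈log₂(k log₂ k)⌉, and use (5). For (c), take Δ = ⌈(2k)^{1/h}⌉ and use (5). ∎

At fixed depth L, the exponent of k in (c) has the right order 1/L. This follows from the standard link-sampling argument.

**Theorem 9:** If each destination has k ≥ 3 link-disjoint paths of at most L links, then R₂ ≥ ½(k/ln k)^{1/L}.

*Proof:* Activate each link independently with probability q = (ln k/k)^{1/L}. Take a tree of active links spanning the nodes they reach from s, and extend it to all nodes.

A destination has no active path with probability at most (1−q^L)^k ≤ 1/k. A given link therefore lies on its tree path with probability at most q+1/k ≤ 2q. Give each tree a rate equal to its probability divided by 2q. These rates satisfy (2). ∎

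### C. A Polynomial Loss

The networks in Corollary 8(b) are exponentially large. A product construction shows that small networks also lose rate.

**Theorem 10:** For infinitely many k, there is an acyclic network of capacity k and depth eight, with n ≤ k^{O(1)} links, in which R₂ ≤ 2k^{55/56}.

*Proof:* Put Δ = 2^{56}. Use the construction of Theorem 7 with h = 3 and alphabet size Δ², replacing each word by an m-tuple of words. A backward step now chooses one block in each coordinate. A destination has one blank in each coordinate and is fed by all k = Δ^{2m} completions.

As before, the capacity is k. The number of links is at most k^{Δ³+3}.

Fix a tree, a destination d and one of its completions. Let a_j ∈ {0,1,2,3} be the number of initial backward steps in coordinate j that follow the blank. Call (a₁,…,a_m) the *profile* of the completion.

For a uniform destination and a fixed choice of the missing symbols, a given profile has probability at most Δ^{−Σa_j}. Hence the probability that some completion has Σa_j ≥ 5m/2 is at most

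$$\Delta^{2m}\,4^m\,\Delta^{-5m/2}\le \tfrac12. \tag{6}$$

Now fix d and a profile with Σa_j < 5m/2. After i steps, a coordinate with a_j ≥ i has at most Δ² possible words. A coordinate with a_j < i has lost the blank and has at most Δ^{i−a_j} possible words. The number of possible word links after i steps is thus at most Δ^{2m−δ_i}, where

$$\delta_i=\sum_{j:\,a_j<i}(2-i+a_j).$$

Let m_b count the coordinates with a_j = b. Then δ₁ = m₀, δ₂ = m₁ and δ₃ = m₂−m₀, so

$$4\delta_1+2\delta_2+\delta_3=3m-\sum_j a_j>m/2.$$

Some δ_i therefore exceeds m/14.

For each such profile, put all possible links after that many steps into W(d). This set does not depend on the tree, and

$$|W(d)|\le4^m\Delta^{2m-m/14}=k^{55/56}.$$

By (6), every tree survives (d, W(d)) for at most half the destinations. Average over the tree and apply (5). ∎

## VI. EXAMPLES

### A. Why the Choices Must Be Correlated

Take a path s, v₀, v₁, …, v_m, a link e = (s,u), and links (u,v_i) for 1 ≤ i ≤ m. The destination v_m has two link-disjoint paths. If parents are chosen independently and uniformly, its path avoids e with probability 2^{−m}.

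In our algorithm, {e} is a minimal barrier for every link (u,v_i). One coin therefore gives all these links an early key, and Theorem 3 gives a bound independent of m.

### B. Why Connectivity Must Exceed the Number of Failures

Take paths s, a₁, …, a_m and b₁, …, b_m, joined by links (a_i,b_i). For 1 < i < m, remove (a_i,a_{i+1}) and (b_{i−1},b_i). The only remaining path to b_m uses (a_i,b_i).

Each of these m−2 failure patterns needs a different tree. So the hypothesis |W| < λ(v) in Theorem 3 cannot be replaced by reachability of v after the failures.

## VII. SOME FURTHER REMARKS

Corollary 5 gives a failure-tolerant scheme without feedback or rerouting. Send at rate 1/N on each tree, using an erasure code across the trees at the source. All capacities are respected, and after any k−1 link failures every destination still receives rate γ_k/2.

The results of Section V apply to any rate controller in the tree model, because they bound its feasible region. For one session, the loss relative to optimization over the whole network can be a factor arbitrarily close to k/2 under the coding rule of [1]. Adding trees cannot remove this loss.

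Three questions remain open here. First, the proof of Theorem 3 relies on a topological order, and we do not know whether its conclusion holds in networks with directed cycles. Second, the best survival probability in acyclic networks lies between 2^{−O(k² log k)} and 2^{−Ω(k)}. Third, at unbounded depth the worst-case value of R₂ lies between 2 and (1+o(1)) log₂ k. We do not know whether it grows with k.

## VIII. CONCLUSIONS

In acyclic networks of multicast capacity k, one random tree protects any given destination against any given k−1 link failures with probability bounded below in terms of k alone. For fixed k, logarithmically many trees protect all destinations simultaneously. No corresponding guarantee holds for throughput. Coding among trees with disjoint downstream destinations guarantees only rate 2, and unrestricted coding guarantees at most a logarithmic rate in k.
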